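# Linear Sketching over $\mathbb F_2$ before the Stream Mixes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For uniformly random $x,y$, a one-way protocol for $f(x+y)$ can be replaced by an $\mathbb F_2$-sketch of comparable size. As a result, sketches are optimal for random streams of $\Theta(n\log n)$ updates. We ask what remains true when the inputs are biased, or when the stream is too short to mix.

We show that sketches are optimal up to a polynomial whenever the pairs $(x_i,y_i)$ are independent and take each of their four values with probability bounded below. In particular, $\Theta(n)$ random updates suffice for polynomial optimality, and a polynomial loss is then necessary. When $x$ is uniform and $y$ has bias $\rho$, the best exponent is $1+\Theta(\rho^2/(1-\rho^2))$. For streams that begin at a uniformly random vector, sketches become optimal up to a constant factor after $\frac14 n\ln\ln n\pm O(n)$ random updates, long before the mixing time $\frac14n\ln n$.

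## 1 Introduction

An $\mathbb F_2$-sketch summarizes a vector $z\in\mathbb F_2^n$ by a few parities. It can be maintained while coordinates are flipped, and the sketches of $x$ and $y$ add up to the sketch of $x+y$. A sketch for a Boolean function $f$ therefore gives both a streaming algorithm and a one-way protocol for the XOR-function $f^+(x,y)=f(x+y)$.

Kannan, Mossel and Yaroslavtsev [KMY16] proved a converse for uniform inputs and protocols with error $O(1/n)$. The conference version [KMSY18] extends it to constant error at the price of a constant factor. They deduced that sketches are optimal for streams of $\Theta(n\log n)$ random flips, since both halves of such a stream have time to mix.

Uniformity is used in two ways. The sum $z=x+y$ is uniform, so Fourier analysis applies. It is also independent of $x$, so Alice knows nothing about the point at which $f$ will be evaluated. Both properties can fail for biased inputs. We ask whether nonlinear messages then become more powerful, and by how much.

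Write $\mathcal D^{lin,\pi}_\delta(f)$ for the least dimension of a sketch that computes $f(z)$ with error at most $\delta$ for $z\sim\pi$. Write $\mathcal D^{\to,\mu}_\delta(f^+)$ for the least cost of a one-way protocol with error at most $\delta$ for $(x,y)\sim\mu$.

**Definition 1.1.** A distribution of $(x,y)$ is *$\lambda$-bounded* if the pairs $(x_i,y_i)$ are independent and each takes every value in $\mathbb F_2^2$ with probability at least $\lambda$.

The pairs need not be identically distributed, and $x_i$ may be correlated with $y_i$. Our main result is that nonlinear messages save at most a polynomial amount.

**Theorem 1.2.** For every $\lambda\in(0,1/4]$ there is a constant $C$ with the following property. Let $\mu$ be $\lambda$-bounded, let $\pi$ be the law of $x+y$, and let $0<\delta<1/2$ and $c\ge1$. If $\mathcal D^{\to,\mu}_\delta(f^+)\le c$, then
$$\mathcal D^{lin,\pi}_{C\delta}(f)\le (c/\delta)^C.$$

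The support condition cannot be dropped. Suppose $(x_i,y_i)$ equals $00,01,10$ with probabilities $\frac12,\frac14,\frac14$. Then $z$ is uniform, and Alice's Hamming weight lets Bob compute the majority of $z$. Sketches for majority need dimension $\Omega(n)$ [KMY16].

### Previous work and our results

**The price of bias.** Let $U$ be the uniform distribution, and let $\nu_\rho$ have independent coordinates with $\mathbb E(-1)^{y_i}=\rho$. For $(x,y)\sim U\times\nu_\rho$ the sum is uniform. We can therefore compare protocols for every $\rho$ with the same quantity $\mathcal D^{lin,U}$.

**Theorem 1.3.** Let $\rho,\gamma\in(0,1)$ and $c\ge1$, and suppose $\mathcal D^{\to,U\times\nu_\rho}_\delta(f^+)\le c$.

1. If $\rho\le1/7$, then $\mathcal D^{lin,U}_{16\delta+\gamma}(f)\le48c\,(3c/\gamma)^{32\rho^2}$.
2. For $k=\lceil 2/(1-\rho)\rceil-1$, we have $\mathcal D^{lin,U}_{4k(k+1)\delta+\gamma}(f)=O_{\rho,\gamma}(c^k)$.

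**Theorem 1.4.** For infinitely many $N$ there is a function $f$ with $\mathcal D^{lin,U}_{1/3}(f)\ge N/80$ such that, for all fixed $\rho,\delta\in(0,1)$,
$$\mathcal D^{\to,U\times\nu_\rho}_\delta(f^+)\le N^{1-\rho^2+o(1)}.$$

Thus, for sufficiently small constant protocol error, the best exponent is $1+\Theta(\rho^2/(1-\rho^2))$, with absolute implied constants.

**Applications to streaming.** A *random stream of length $T$* flips uniformly random coordinates at the arrival times of a unit-rate Poisson process on $[0,T]$. In a *cold start* the vector begins at zero. This is Model 2 of [KMY16] in continuous time. In a *warm start* the stream first lists the ones of a uniform vector in increasing order, as in their Model 1, and the flips follow.

**Corollary 1.5.**

1. Fix $\theta>0$ and consider a cold start with $T\ge\theta n$. An algorithm with space $c\ge1$ and error $\delta\in(0,1/2)$ yields a sketch of dimension $(c/\delta)^{O_\theta(1)}$ with error $O_\theta(\delta)$ on the final vector. For $T=\theta n$ and any fixed small $\delta$, a polynomial loss is necessary.
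2. Consider a warm start with $T=T(n)$. Let $\Gamma(n)$ be the largest ratio $\mathcal D^{lin,U}_{1/3}(f)/c$ over all $f$ and all algorithms for $f$ with space $c\ge1$ and error $1/100$. Then $\Gamma$ is bounded if and only if
$$T\ge\tfrac14n\ln\ln n-O(n).$$

**Techniques.** We condition on a random set of coordinates on which the inputs are uniform. On that set the protocol yields a small subspace of Fourier characters. This step is essentially the uniform theorem of [KMSY18], and we prove it by the entropy argument for Chang's lemma [IMR14].

The resulting subspace depends on Alice's other coordinates and on the chosen set. Our work consists of removing these two dependences. The second task resembles direct product testing [DS14] and the restriction inverse theorem of [BKM24]. Here, however, we must recover a whole subspace, which may have exponentially many relevant characters, while losing only a polynomial in its dimension.

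**Other previous work.** For algorithms correct on all streams, optimality of sketches is known over the integers for very long streams [LNW14, AHLW16], and over $\mathbb F_2$ for length $\Omega(n^2)$ [HLY19]. These reductions choose their own hard streams, so they do not apply to an algorithm that is correct only on a given distribution. Kallaugher and Price [KP20] separate the models for restricted integer streams.

Körner and Marton [KM79] showed that linear encoders are optimal for recovering all of $x+y$ from symmetric correlated sources. Cung, Girish and Telatar [CGT26] give a large gap between linear and nonlinear messages for a graph connectivity problem. They ask, in general terms, which assumptions make a constant overhead sufficient. We know of no earlier simulation theorem for arbitrary XOR-functions under biased inputs.

**Organization.** Section 2 collects standard facts, and Section 3 proves four lemmas about random subspaces. Section 4 proves Theorem 1.2. Section 5 proves Theorems 1.3 and 1.4, and does not depend on Section 4. Section 6 treats streaming, and Section 7 states what remains open.

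## 2 Preliminaries

For $R\subseteq[n]$ let $\bar R=[n]\setminus R$. For a subspace $A$, write $A|_R$ for its projection onto the coordinates in $R$. Boolean functions take values in $\{\pm1\}$.

### 2.1 Communication complexity

In a one-way protocol of cost $c$, Alice sends one of at most $2^c$ messages, and Bob answers using the message and $y$. The input distribution is fixed, so we may fix all coins and assume that protocols are deterministic. Throughout, $z=x+y$.

### 2.2 Fourier analysis

Let $\chi_\alpha(z)=(-1)^{\alpha\cdot z}$. The *spectral sample* of a Boolean function $g$ equals $\alpha$ with probability $\hat g(\alpha)^2$. Given $R$ and $z_{\bar R}$, the *sample on $R$* is the spectral sample of the restriction $f(\cdot,z_{\bar R})$, drawn with fresh randomness. It lies in $\mathbb F_2^R$. The next two facts follow from Parseval's identity; see [OD14, KMY16].

**Fact 2.1.** Let $Q\subseteq R$, fix $z_{\bar R}$, and let $S$ be the sample on $R$. If $z_{R\setminus Q}$ is uniform, then the sample on $Q$ is distributed as $S|_Q$.

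**Fact 2.2.** Suppose the spectral sample of $g$ lies in a subspace $A$ with probability $w$. On a uniform input, the expected variance of $g$ given the parities in $A$ is $1-w$. The least error in predicting $g$ from these parities lies between $(1-\sqrt w)/2$ and $(1-w)/2$.

### 2.3 Correlated product spaces

All spaces here are finite. For $u\ge0$ and $r\ne0$, put $\|u\|_r=(\mathbb Eu^r)^{1/r}$. Let $T_\alpha$ resample each coordinate of a product space independently with probability $\alpha$. Mossel, Oleszkiewicz and Sen [MOS13] proved that $\|T_\alpha u\|_q\ge\|u\|_r$ whenever $q<r<1$ and $1-r\ge(1-\alpha)(1-q)$.

**Fact 2.3.** Let $(X_i,Y_i)$ be independent pairs with $\Pr[Y_i=a\mid X_i]\ge\alpha\Pr[Y_i=a]$ for all $a$. Then for all sets $E,F$,
$$\Pr[X\in E,\ Y\in F]\ge(\Pr[X\in E]\Pr[Y\in F])^{2/\alpha}.$$

Indeed, $Y$ can be generated by resampling $X$ at rate $\alpha$ and then applying a further channel. The left side is therefore $\mathbb E[g\,T_\alpha1_E]$ for some $0\le g\le1$ of mean $\Pr[Y\in F]$. Reverse Hölder and [MOS13] bound it below by $\|g\|_{\alpha/2}\|1_E\|_{\alpha/2}$.

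**Fact 2.4** [W75]. Let $(X_i,Y_i)$ be independent pairs of bits, each with correlation coefficient at most $\kappa$ in absolute value. Then any function of $X$ and any function of $Y$ have correlation coefficient at most $\kappa$.

**Fact 2.5.** Let $X$ have independent coordinates. Obtain $Y$ by passing them through independent channels, each of which outputs $*$ with probability at least $\alpha$ on every input. Then $\mathbb E\,\mathrm{Var}(F(X)\mid Y)\ge\alpha\,\mathrm{Var}\,F(X)$ for every real function $F$.

For erasure at rate $\alpha$, this follows from the Efron–Stein decomposition. The general $Y$ is a randomized function of such an erased string.

## 3 Random subspaces

We first extract subspaces from a protocol.

**Lemma 3.1.** Suppose $(x_R,y_R)$ is uniform and independent of $(x_{\bar R},y_{\bar R})$, and $f^+$ has a protocol with cost $c$ and error $\delta$. Then there are subspaces $A(x_{\bar R})\le\mathbb F_2^R$ of dimension at most $3c$ such that the sample $S$ on $R$ satisfies
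$$\Pr[S\notin A(x_{\bar R})]\le8\delta.$$

*Proof.* Fix $x_{\bar R}$, and let $\delta'$ be the conditional error. Let $\Pi$ be the message, and define
$$\kappa(\alpha)=\mathbb E_\Pi\big(\mathbb E[\chi_\alpha(x_R)\mid\Pi]\big)^2\in[0,1].$$
Draw two copies $u,u'$ of $x_R$, independently given $\Pi$. Bob gives the same answer on both, so
$$1-4\delta'\le\mathbb E\big[f(u+y_R,z_{\bar R})f(u'+y_R,z_{\bar R})\big]=\mathbb E\,\kappa(S).$$
Hence $\Pr[\kappa(S)<1/2]\le8\delta'$.

Let $A$ be the span of $\{\alpha:\kappa(\alpha)\ge1/2\}$, and choose a basis $\alpha_1,\dots,\alpha_d$ from this set. The signs $\chi_{\alpha_j}(x_R)$ are independent and uniform. By the chain rule and Pinsker's inequality,
$$c\ge\sum_jI(\chi_{\alpha_j}(x_R);\Pi)\ge\sum_j\frac{\kappa(\alpha_j)}{2\ln2}\ge\frac d3.\qquad\blacksquare$$

The remaining lemmas replace random subspaces by a fixed one. In the first, the fixed subspace is chosen as in a Harder–Narasimhan filtration.

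**Lemma 3.2.** Let $A$ be a random subspace of dimension at most $c$, and let $t\ge1$. There is a subspace $V$ of dimension at most $tc$ such that, for independent copies $A_1,\dots,A_r$ of $A$,
$$\Pr[A_1\cap\dots\cap A_r\not\subseteq V]\le c/t^{r-1}.$$

*Proof.* Choose $V$ to maximize $t\,\mathbb E\dim(A\cap V)-\dim V$. Comparison with $\{0\}$ gives $\dim V\le tc$. Comparison with any $W\supseteq V$ gives
$$\mathbb E[\dim(A\cap W)-\dim(A\cap V)]\le\dim(W/V)/t.$$
Let $W_j=\bigcap_{i\le j}(A_i+V)$. Since $V\subseteq W_j$, we have $W_{j+1}=(A_{j+1}\cap W_j)+V$. Therefore
$$\dim(W_{j+1}/V)=\dim(A_{j+1}\cap W_j)-\dim(A_{j+1}\cap V).$$
Induction gives $\mathbb E\dim(W_r/V)\le c/t^{r-1}$. Now apply Markov's inequality. $\blacksquare$

**Lemma 3.3.** Let $Z=(Z_1,\dots,Z_k)$ have independent entries. For each $j$, let $A_j(Z)$ be a subspace of dimension at most $c$ that does not depend on $Z_j$. For every integer $m\ge1$ there is a subspace $V$ of dimension at most $cm^{k-1}$ with
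$$\Pr\Big[\bigcap_jA_j(Z)\not\subseteq V\Big]\le kc/m.$$

*Proof.* Put $W(z)=\bigcap_jA_j(z)$, and let $G_j$ consist of $m$ independent samples of $Z_j$. Let $V_j(z)$ be the sum of $W$ over the grid
$$G_1\times\dots\times G_j\times\{(z_{j+1},\dots,z_k)\}.$$
Put $W_j=W\cap V_j$, so that $W_0=W$.

Fix $G_1,\dots,G_{j-1}$ and all entries of $Z$ except $Z_j$. Evaluate $W_{j-1}$ with the $j$th entry equal to $Z_j$ or to one of the samples in $G_j$. This gives $m+1$ exchangeable subspaces of the same space $A_j$. At most $c$ of them are not contained in the sum of the others. Thus $W_{j-1}(Z)\subseteq V_j(Z)$ except with probability $c/(m+1)$.

If this containment holds for every $j$, then $W(Z)\subseteq V_k$ by induction. The space $V_k$ does not depend on $Z$, and it lies in a sum of $m^{k-1}$ values of $A_1$. Fix the grid by averaging. $\blacksquare$

Call $X$ an *$\alpha$-noisy view* of $Z$ if the pairs $(X_i,Z_i)$ are independent and
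$$\Pr[X_i=a\mid Z_i=b]\ge\alpha\Pr[X_i=a\mid Z_i=b']\quad\text{for all }i,a,b,b'.$$

**Lemma 3.4.** For every $\alpha\in(0,1/2]$ there is $C(\alpha)\ge1$ such that the following holds. Let $X$ be an $\alpha$-noisy view of $Z$, and let $S$ be a random vector independent of $X$ given $Z$. Let $A(X)$ be a subspace of dimension at most $c$, where $c\ge1$. For every $\gamma\in(0,1/2]$ there is a subspace $V$ with
$$\dim V\le(c/\gamma)^{C(\alpha)},\qquad\Pr[S\in A(X)\setminus V]\le\gamma.$$

*Proof.* Let $k=\lceil2/\alpha\rceil$. Let $P_i(\cdot\mid b)$ be the channel in coordinate $i$, and let $\bar P_i$ be the law of $X_i$. Since $\alpha P_i(\cdot\mid b)\le\bar P_i\le P_i(\cdot\mid b)/\alpha$, we can write
$$P_i(\cdot\mid b)=\tfrac1k\bar P_i+\big(1-\tfrac1k\big)P_i'(\cdot\mid b)$$
for a channel $P_i'\ge P_i/2$.

Partition the coordinates uniformly at random into $k$ parts. For each $j\in[k]$, independently draw $X^j_i$ from $\bar P_i$ if $i$ is in part $j$, and from $P_i'(\cdot\mid Z_i)$ otherwise. Each $(X^j,Z)$ is distributed as $(X,Z)$.

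Condition on $Z$ and $S$, and put $h=\Pr[S\in A(X)\mid Z,S]$. The tuples $(X_i^1,\dots,X_i^k)$ are independent across $i$. Given $X_i^1,\dots,X_i^{j-1}$, the law of $X_i^j$ is at least $\alpha P_i(\cdot\mid Z_i)$. Applying Fact 2.3 a total of $k-1$ times gives
$$\Pr\Big[S\in\bigcap_jA(X^j)\ \Big|\ Z,S\Big]\ge h^{b}$$
for some $b=b(\alpha)$.

Let $\xi$ consist of the partition and the coins used by the channels. It is independent of $(Z,S)$. For fixed $\xi$, the space $A(X^j)$ does not depend on the $j$th part of $Z$. Set
$$\theta=\tfrac12(\gamma/3)^b,\qquad m=\lceil3kc/(\gamma\theta)\rceil,$$
and let $V_\xi$ be the subspace from Lemma 3.3. Define $e(Z)=\Pr_\xi[\bigcap_jA(X^j)\not\subseteq V_\xi]$. Its mean is at most $kc/m$, so $\Pr[e(Z)>\theta]\le\gamma/3$.

If $h\ge\gamma/3$ and $e(Z)\le\theta$, then $\Pr_\xi[S\in V_\xi]\ge h^b-e(Z)\ge\theta$. The sum $V$ of $\lceil\theta^{-1}\ln(3/\gamma)\rceil$ independent copies of $V_\xi$ misses such an $S$ with probability at most $\gamma/3$. Pairs $(Z,S)$ with $h<\gamma/3$ contribute at most $\gamma/3$ to $\Pr[S\in A(X)]$. Fix $V$ by averaging. Its dimension is polynomial in $c/\gamma$. $\blacksquare$

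## 4 $\mathbb F_2$-sketching over bounded distributions

Let $\mu$ be $\lambda$-bounded. For $\eta\le\lambda$, write the law of each $(x_i,y_i)$ as a mixture that gives weight $\eta$ to the uniform distribution on $\mathbb F_2^2$. We call the set of coordinates using the uniform component a *free set of rate $\eta$*. Given this set, the pairs remain independent and are uniform on it. Subsampling a free set gives another free set.

A free set is correlated with the input, whereas a sketch must be chosen in advance. The next lemma lets us replace a sparse free set by a set independent of the input. It is a reverse hypercontractive estimate for a very unbalanced channel.

**Lemma 4.1.** Let $K,M\ge2$ and $0<\beta\le(8K^4M)^{-2}$. Let $Z$ have independent coordinates. Given $Z$, put each $i$ in a set $E$ independently with probability $r_i(Z_i)\in[\beta/K,K\beta]$, where $\mathbb Er_i(Z_i)=\beta$. Let $\mathcal G$ be an event of probability at least $2^{-M}$ that is independent of $E$ given $Z$. Then every family $\mathcal F$ of sets satisfies
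$$\Pr[E\in\mathcal F]\le4K^8\Pr[E\in\mathcal F\mid\mathcal G]+\beta^2.$$

*Proof.* Let $Pu=\mathbb E[u(Z)\mid E]$. Put $a=1/M$, and define $s>0$ by $K^s=\beta^{-1/4}$. We claim that
$$\|Pu\|_{-s}\ge\|u\|_{1-a}\quad\text{for all }u\ge0.\tag{1}$$

First take one coordinate. Normalize $\mathbb Eu=1$, and put $\Delta=\mathbb E|u-1|$. Both values of $Pu$ are at least $1/K$, and the value taken with probability $\beta$ is within $K\Delta$ of $1$. Hence $\mathrm{Var}(Pu)\le2\beta K^2\Delta^2$. Taylor's theorem gives
$$\mathbb E(Pu)^{-s}\le1+s(s+1)K^{s+4}\beta\Delta^2.$$
Since $s+1\le2K^s$, we have $(s+1)K^{s+4}\beta\le2K^4\sqrt\beta\le a/4$. Therefore $\|Pu\|_{-s}\ge e^{-a\Delta^2/4}$.

On the other side, Cauchy–Schwarz gives $\Delta^2\le4\mathbb E(\sqrt u-1)^2$, so $\mathbb E\sqrt u\le1-\Delta^2/8$. By Hölder's inequality,
$$\mathbb Eu^{1-a}\le(\mathbb E\sqrt u)^{2a}\le e^{-a\Delta^2/4}.$$
This proves (1) for one coordinate. It extends to products by the usual induction: apply (1) in the first coordinate, use concavity of $\|\cdot\|_{1-a}$ to move the remaining averaging outside that norm, and apply (1) in the remaining coordinates.

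Now take $u=\Pr[\mathcal G\mid Z]/\Pr[\mathcal G]$. Since $u\le2^M$ and $\mathbb Eu=1$, we have $\mathbb Eu^{1-a}\ge1/2$, and hence $\|u\|_{1-a}\ge1/4$. By (1) and Markov's inequality,
$$\Pr[Pu<1/(4K^8)]\le K^{-8s}=\beta^2.$$
The lemma follows because $Pu$ is the density of the law of $E$ given $\mathcal G$ with respect to its unconditional law. $\blacksquare$

*Proof of Theorem 1.2.* Implied constants depend only on $\lambda$. Let $C_1=C(\lambda/8)$ be the constant from Lemma 3.4, and set
$$\eta_0=\lambda/4,\quad K=1/(2\lambda),\quad N_0=(3c/\delta)^{C_1},\quad M=N_0+\log_2(1/\delta),$$
$$L=\lceil(8K^4M)^2\rceil,\quad m=\lfloor\lambda L/2\rfloor,\quad\eta=\eta_0+m(1-\eta_0)/L.$$
Then $L\ge\max(8/\lambda,1/\delta)$, $m\ge3\lambda L/8$, and $\lambda/2\le\eta\le\lambda$.

Draw a free set $R$ of rate $\eta$. Assign its elements independently to disjoint sets $Q_1,\dots,Q_L$, each of rate $\eta_0/L$, and $E_1,\dots,E_m$, each of rate $(1-\eta_0)/L$. The union $Q=\bigcup_jQ_j$ is free of rate $\eta_0$, and each $Q_j\cup E_l$ is free of rate $1/L$.

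Let $S$ be the sample on $R$. By Lemma 3.1, it lies in a subspace $A(R,x_{\bar R})$ of dimension at most $3c$, except with probability $8\delta$.

**Step 1. Subspaces that depend only on a set.** Let $B$ be either $Q$ or one of the sets $Q_j\cup E_l$, and condition on $B$. For $i\notin B$, put $X_i=*$ if $i\in R$, and $X_i=x_i$ otherwise. The rate of $B$ is at most $\eta/2$, so every value of $(X_i,z_i)$ has probability at least $\lambda/8$. Thus $X$ is a $(\lambda/8)$-noisy view of $z_{\bar B}$.

The space $A(R,x_{\bar R})|_B$ is a function of $X$. Apply Lemma 3.4 to this space and the sample on $B$, and then use Fact 2.1. We obtain $V(B)\le\mathbb F_2^B$ of dimension at most $(3c/\gamma)^{C_1}$ with
$$\Pr[S\in A(R,x_{\bar R}),\ S|_B\notin V(B)]\le\gamma.$$
For $B=Q$, take $\gamma=\delta$ and call the result $V_0(Q)$. For $B=Q_j\cup E_l$, take $\gamma=\delta/L^2$. By symmetry, one function $V(\cdot)$ serves all pairs $(j,l)$. Consequently,
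$$\dim V_0(Q)\le N_0,\qquad\Pr[S|_Q\notin V_0(Q)]\le9\delta,\tag{2}$$
$$\Pr[\exists j,l:\ S|_{Q_j\cup E_l}\notin V(Q_j\cup E_l)]\le9\delta.\tag{3}$$

**Step 2. A single set $E_l$ is rarely bad.** Put $\mathbf Q=(Q_1,\dots,Q_L)$ and $Z=z_{\bar Q}$, and let $S^0$ be the sample on $Q$. By Fact 2.1, we may replace $S|_Q$ by $S^0$ in any event that otherwise involves only the sets $Q_j$ and $E_l$. Call a set $E\subseteq\bar Q$ *bad for $j$* if
$$S^0|_{Q_j}\notin V(Q_j\cup E)|_{Q_j}.$$
Conditional on $(\mathbf Q,Z,S^0)$, let $\psi$ be the probability that some $E_l$ is bad for some $j$. Under the same conditioning, let $\varphi_j$ be the probability that $E_1$ is bad for $j$. By (3), $\mathbb E\psi\le9\delta$.

Under this conditioning, the coordinates of $\bar Q$ are assigned to the sets $E_l$ independently. Coordinate $i$ joins any specified one with probability
$$r_i(Z_i),\quad\text{where}\quad r_i(b)=\frac{1}{2L\Pr[Z_i=b\mid\mathbf Q]}\in\Big[\frac1{2L},\frac KL\Big].$$
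The indicators of $i\in E_l$ and $i\in E_{l'}$ have correlation $-r_i/(1-r_i)$, which is at most $1/m$ in absolute value.

The number of sets $E_l$ that are bad for $j$ has mean $m\varphi_j$. By Fact 2.4, its second moment is at most $(m\varphi_j)^2+2m\varphi_j$. Cauchy–Schwarz gives $\psi\ge m\varphi_j/(m\varphi_j+2)$. When $\psi\le1/2$, this implies $\varphi_j\le4\psi/m$. Therefore
$$\Pr[\psi\le1/2,\ E_1\text{ is bad for }j]\le36\delta/m.\tag{4}$$

**Step 3. A partition independent of the input.** Extend $\mathbf Q$ to a partition $B_1,\dots,B_L$ of $[n]$ by assigning each element of $\bar Q$ to a uniformly random part, using fresh randomness. This partition is independent of $(Q,S^0)$. Given $\mathbf Q$, the set $B_j\setminus Q_j$ has the same law as $E_1$, but it is independent of $(Z,S^0)$.

For each $\mathbf Q$ and each $s\in V_0(Q)$, consider the event
$$\mathcal G_s=\{S^0=s,\ \psi\le1/2\}.$$
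Keep those events whose probability given $\mathbf Q$ is at least $\delta2^{-N_0}=2^{-M}$. By (2) and Markov's inequality, one of the kept events occurs except with probability $9\delta+18\delta+\delta$.

Once $\mathbf Q$ and $s$ are fixed, so is the family of sets bad for $j$. For a kept event, Lemma 4.1 with $\beta=1/L$ gives
$$\Pr[B_j\setminus Q_j\text{ bad for }j\mid\mathbf Q,\mathcal G_s]\le4K^8\Pr[E_1\text{ bad for }j\mid\mathbf Q,\mathcal G_s]+L^{-2}.$$
Average this inequality, sum over $j$, and use (4). The probability that some $B_j\setminus Q_j$ is bad for $j$ is at most
$$\varepsilon:=28\delta+144K^8\delta L/m+1/L=O(\delta).$$

Fix a partition attaining this bound, and put $A=\bigoplus_jV(B_j)$. This is a fixed subspace of $\mathbb F_2^n$, of dimension $d\le(c/\delta)^{O(1)}$, and $\Pr[S^0\notin A|_Q]\le\varepsilon$. By Fact 2.2,
$$\mathbb E\,\mathrm{Var}\big(f(z)\ \big|\ Q,\ z_{\bar Q},\ (\alpha\cdot z)_{\alpha\in A}\big)\le\varepsilon.\tag{5}$$

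**Step 4. The sketch.** It remains to remove $Q$ and $z_{\bar Q}$ from (5). We may assume $\varepsilon<1$. Put $w=\lceil2(d+\ln(1/\varepsilon))/\eta_0\rceil$.

Start with $J=\emptyset$. While $A|_{\bar J}$ contains a nonzero vector of weight at most $w$, add its support to $J$. Each round lowers $\dim A|_{\bar J}$, so finally $|J|\le dw$. Let the rows of a matrix $H$ form a basis of $A|_{\bar J}$, and put $\sigma=Hz_{\bar J}$. Our sketch is $(z_J,\sigma)$. It has dimension $(c/\delta)^{O(1)}$ and determines every parity in $A$.

Let $P$ retain each element of $Q$ with probability $1/2$. Obtain $\omega$ from $z_{\bar J}$ by replacing the coordinates in $P$ with $*$. Obtain $\omega'$ in the same way from $Q$. All functions below may also depend on $z_J$, which is independent of $(\omega,\omega',\sigma)$. Define
$$F(\omega,\sigma)=\mathbb E[f\mid z_J,\omega,\sigma],\qquad F'(\omega',\sigma)=\mathbb E[f\mid z_J,\omega',\sigma],$$
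with value zero on impossible arguments.

The string $\omega'$ can be generated from $\omega$ using fresh randomness, by independent channels that output $*$ with probability at least $\eta_0/4$. Orthogonality and (5) therefore give
$$\mathbb E(f-F)^2+\mathbb E(F-F')^2=\mathbb E(f-F')^2\le\varepsilon.$$

Except with probability $2^d(1-\eta_0/2)^w\le\varepsilon$, the set $P$ meets the support of every nonzero vector of $A|_{\bar J}$. In that case $\sigma$ is uniform given $(\omega,\omega')$. So replacing $\sigma$ by an independent uniform vector $u$ changes the joint law by at most $\varepsilon$ in total variation. It follows that
$$\mathbb E\big(F(\omega,u)-F'(\omega',u)\big)^2\le5\varepsilon.$$

Put $G(u)=\mathbb E_\omega F(\omega,u)$. Fact 2.5 gives $\mathbb E(F(\omega,u)-G(u))^2\le20\varepsilon/\eta_0$. Replacing $u$ by $\sigma$ again adds at most $4\varepsilon$. Thus $\mathbb E(f-G(\sigma))^2=O(\delta)$, and the sign of $G(\sigma)$ computes $f$ with error $O(\delta)$. $\blacksquare$

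## 5 The exponent when Alice's input is uniform

### 5.1 Upper bounds

*Proof of Theorem 1.3.* **Part 1.** Generate $y$ by choosing a uniformly random subset $R\subseteq[n]$, making $y_R$ uniform, and drawing $y_{\bar R}$ from $\nu_{2\rho}$. Let $\delta_R$ be the error given $R$. Fix $R$ with $\delta_R+\delta_{\bar R}\le2\delta$, and let $A(x_{\bar R})$ be given by Lemma 3.1.

Let $k$ be the largest odd integer not exceeding $1/(8\rho^2)$. Since $\rho\le1/7$, we have $k\ge5$ and $2/(k-1)\le32\rho^2$.

Draw independent uniform strings $X^1,\dots,X^k$ on $\bar R$. In every coordinate, their majority has correlation at least $1/\sqrt{2k}\ge2\rho$ with each of them. Add independent noise to the majority to obtain a string $Z$ for which this correlation is exactly $2\rho$. Each $(X^j,Z)$ is then distributed as $(x_{\bar R},z_{\bar R})$, although the spaces $A(X^j)$ are independent.

Let $S$ be the sample on $R$ for $z_{\bar R}=Z$. By Markov's inequality, $S$ lies in at least $r=(k+1)/2$ of these spaces, except with probability $16\delta_R$. Apply Lemma 3.2 with $t=8(3c/\gamma)^{2/(k-1)}$, and take a union bound over the $r$-subsets of $[k]$. We obtain $V_R$ of dimension at most $3ct$ with
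$$\Pr[S\notin V_R]\le16\delta_R+2^k\cdot3c/t^{r-1}\le16\delta_R+\gamma.$$

Construct $V_{\bar R}$ in the same way. By Fact 2.1, the spectral sample of $f$ lies in $V_R\oplus V_{\bar R}$ except with probability $32\delta+2\gamma$. Fact 2.2 completes Part 1.

**Part 2.** Partition $[n]$ uniformly at random into $B_0,\dots,B_k$. For $i\ne j$, the set $R=B_i\cup B_j$ has rate $2/(k+1)\le1-\rho$. We can therefore generate $y$ so that it is uniform on $R$. Let $\delta_R$ be the corresponding conditional error.

By Lemma 3.1, we can choose a subspace of dimension at most $3c$ for each $z_{\bar R}$ so that the sample on $R$ misses it with probability at most $8\delta_R$ on average. To do so, take the best value of $x_{\bar R}$ for each $z_{\bar R}$. Fix a partition for which the sum of $\delta_R$ over ordered pairs $(i,j)$ is at most $k(k+1)\delta$.

Fix $i$, and project these spaces onto $B_i$. This gives $k$ spaces depending on $(z_{B_j})_{j\ne i}$, of which the one indexed by $j$ does not depend on $z_{B_j}$. Apply Lemma 3.3 with $m=\lceil3ck(k+1)/\gamma\rceil$. We obtain $V_i\le\mathbb F_2^{B_i}$ of dimension at most $3cm^{k-1}$ that contains their intersection except with probability $\gamma/(k+1)$.

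By Fact 2.1 and a union bound, the spectral sample of $f$ lies in $\bigoplus_iV_i$ except with probability $8k(k+1)\delta+\gamma$. Now apply Fact 2.2. $\blacksquare$

### 5.2 Address functions

Our lower bounds use variants of the address function, in which Alice's knowledge of $z$ tells her which data bits are likely to be read. For Theorem 1.4 the addresses are random Hamming balls. Similar constructions are used for extracting common randomness [BM11, GR16].

*Proof of Theorem 1.4.* Let $\tau$ be a large integer. For $u,u'\in\mathbb F_2^{\tau^4}$, write $\langle u,u'\rangle=\sum_i(-1)^{u_i+u_i'}$. For uniform $u$, Stirling's formula gives
$$q:=\Pr[\langle u,u'\rangle\ge\tau^3]=e^{-(1+o(1))\tau^2/2}.$$
Let $N=\lceil3/q\rceil$. By averaging, there are centers $u^1,\dots,u^N$ such that a uniform $u$ satisfies $\langle u,u^j\rangle\ge\tau^3$ for some $j$, except with probability $e^{-3}$.

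Let $a(u)$ be the first such $j$. For $v\in\mathbb F_2^N$, define $f(u,v)=(-1)^{v_{a(u)}}$. If there is no such $j$, put $f(u,v)=1$.

By Fact 2.1, the $v$-part of the spectral sample is either zero or a unit vector. It is zero with probability at most $e^{-3}$, and it equals any given unit vector with probability at most $q$. A subspace of dimension $d\le N/80$ therefore has Fourier weight at most $e^{-3}+dq<1/9$. By Fact 2.2, $\mathcal D^{lin,U}_{1/3}(f)\ge N/80$.

For the protocol, put $b=\sqrt{2\ln(2/\delta)}$. Alice sends the $u$-part $u_x$ of her input, together with her data bits at all indices $j$ satisfying
$$\langle u_x,u^j\rangle\ge(\rho\tau-b)\tau^2.$$
Given $z$ with address $j$, the left side has mean at least $\rho\tau^3$. By Hoeffding's inequality, she omits the required bit with probability at most $\delta/2$.

For $\rho\tau\ge b$, the same inequality bounds the expected number of listed indices by $Ne^{-(\rho\tau-b)^2/2}$. She sends no data if the list exceeds $2/\delta$ times this bound. Thus
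$$\mathcal D^{\to,U\times\nu_\rho}_\delta(f^+)\le O(\tau^4)+\tfrac2\delta Ne^{-(\rho\tau-b)^2/2}.\tag{6}$$
For fixed $\rho$ and $\delta$, this is $N^{1-\rho^2+o(1)}$. $\blacksquare$

The ordinary address function also gives a polynomial gap when both inputs are biased. Let $h_\rho$ be the entropy of one coordinate of $\nu_\rho$.

**Proposition 5.1.** Fix $\rho_0\in[0,1)$ and $\rho\in(0,1)$, and let $(x,y)\sim\nu_{\rho_0}\times\nu_\rho$. The function $f(a,v)=(-1)^{v_a}$ with $k$ address bits has a protocol of cost $2^{(h_\rho+o(1))k}$ and error $o(1)$. There is $\delta_0>0$, depending only on $\rho_0\rho$, such that a sketch with error $\delta_0$ needs dimension $2^{(h_{\rho_0\rho}-o(1))k}$. Here $h_{\rho_0\rho}>h_\rho$.

*Proof.* Alice sends her address, and her data bits at all addresses that differ from it by a $\nu_\rho$-typical string.

Conversely, given the final address $a$, a sketch of dimension $d$ reveals only a fixed linear function $Hv$ of the data. The data bits are independent, so $\sum_jI(v_j;Hv)\le d$. With probability $1-o(1)$, the address takes a value of probability at most $2^{-(h_{\rho_0\rho}-o(1))k}$. Hence
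$$\mathbb E_aI(v_a;Hv)\le o(1)+d\,2^{-(h_{\rho_0\rho}-o(1))k}.$$
For sufficiently small $\delta_0$, Fano's inequality bounds the left side below by $h_{\rho_0\rho}/2$. $\blacksquare$

## 6 Turnstile streaming algorithms over $\mathbb F_2$

Algorithms may be nonuniform and may consult a clock. Their space is the number of bits retained between updates. The flips during an interval of length $t$ sum to a sample from $\nu_{e^{-2t/n}}$, and disjoint intervals are independent. Passing the memory state at a fixed time from Alice to Bob gives a one-way protocol.

*Proof of Corollary 1.5.* **Cold start.** Cut the stream at time $T/2$. The resulting input distribution is $\lambda$-bounded with $\lambda=(1-e^{-\theta})^2/4$, so Theorem 1.2 applies.

For the gap, take $T=\theta n$ and a fixed $\delta<\theta$. Apply Proposition 5.1 with $x$ the sum of the flips up to time $\delta n/2$, and $y$ the sum of the rest. The algorithm tracks the address throughout and ignores the data until time $\delta n/2$. From then on it tracks only the data bits that Alice would send.

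The addressed bit is flipped during the initial period with probability at most $\delta/2$. The total error is therefore at most $\delta$ for large $n$. The constant $\delta_0$ depends only on $\rho_0\rho=e^{-2\theta}$.

**Warm start.** Cut the stream just before the flips. The inputs have law $U\times\nu_\rho$ with $\rho^2=e^{-4T/n}$. The stated condition on $T$ is equivalent to $\rho^2\ln n=O(1)$.

If the condition holds, apply Theorem 1.3(1) with $\delta=1/100$ and $\gamma=1/6$. We may assume $c\le n$, so for large $n$,
$$\Gamma(n)\le48(18n)^{32\rho^2}=O(1).$$

Otherwise, $\rho^2\ln n\to\infty$ along a subsequence. Take the function from Theorem 1.4 with $\tau=\lfloor\sqrt{\ln n}\rfloor$. List its $u$-coordinates first, and pad it to $n$ variables.

An algorithm can store the initial and current values of $u$ and track only the data bits on Alice's list. Its space obeys the bound (6). Since $N=n^{1/2+o(1)}$ and $\rho\tau\to\infty$, this space is $o(N)$. Hence $\Gamma$ is unbounded. $\blacksquare$

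## 7 Towards the exact exponent

Theorems 1.3 and 1.4 determine the excess of the exponent over $1$ only up to a constant factor. We expect the lower bound to be exact.

**Conjecture 7.1.** For all $\rho\in(0,1)$ and $\gamma>0$ there is $\delta>0$ such that $\mathcal D^{\to,U\times\nu_\rho}_\delta(f^+)\le c$ implies $\mathcal D^{lin,U}_{1/3}(f)=O_{\rho,\gamma}\big(c^{1/(1-\rho^2)+\gamma}\big)$.

The threshold $\frac14n\ln\ln n$ is proved here for a warm start. For a cold start we have shown polynomial optimality at linear length, and the threshold for constant-factor optimality remains open.

## References

[AHLW16] Y. Ai, W. Hu, Y. Li, D. Woodruff. New characterizations in turnstile streams with applications. CCC 2016.

[BKM24] A. Bhangale, S. Khot, D. Minzer. On approximability of satisfiable $k$-CSPs: IV. STOC 2024.

[BM11] A. Bogdanov, E. Mossel. On extracting common random bits from correlated sources. IEEE Trans. Inform. Theory, 2011.

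[CGT26] R. Cung, A. Girish, E. Telatar. On the optimality of truncation among binary linear sketches. arXiv:2611.03979.

[DS14] I. Dinur, D. Steurer. Direct product testing. CCC 2014.

[GR16] V. Guruswami, J. Radhakrishnan. Tight bounds for communication-assisted agreement distillation. CCC 2016.

[HLY19] K. Hosseini, S. Lovett, G. Yaroslavtsev. Optimality of linear sketching under modular updates. CCC 2019.

[IMR14] R. Impagliazzo, C. Moore, A. Russell. An entropic proof of Chang's inequality. SIAM J. Discrete Math., 2014.

[KM79] J. Körner, K. Marton. How to encode the modulo-two sum of binary sources. IEEE Trans. Inform. Theory, 1979.

[KMSY18] S. Kannan, E. Mossel, S. Sanyal, G. Yaroslavtsev. Linear sketching over $\mathbb F_2$. CCC 2018.

[KMY16] S. Kannan, E. Mossel, G. Yaroslavtsev. Linear sketching over $\mathbb F_2$. arXiv:1611.01879.

[KP20] J. Kallaugher, E. Price. Separations and equivalences between turnstile streaming and linear sketching. STOC 2020.

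[LNW14] Y. Li, H. Nguyen, D. Woodruff. Turnstile streaming algorithms might as well be linear sketches. STOC 2014.

[MOS13] E. Mossel, K. Oleszkiewicz, A. Sen. On reverse hypercontractivity. Geom. Funct. Anal., 2013.

[OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[W75] H. Witsenhausen. On sequences of pairs of dependent random variables. SIAM J. Appl. Math., 1975.
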